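# Trapped without an Attractor: the Worst-Case Convergence Time of Gradient-like Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schoenebeck and Yu showed that a stochastic process with step size $1/n$ approaches an attracting fixed point in $O(n\log n)$ steps when its mean-field approximation is gradient-like with finitely many fixed points, all hyperbolic. Their bound is asymptotic for each fixed drift. We determine what remains when the bound must be uniform in the drift, or when hyperbolicity is dropped. Throughout, the dimension $d$ is fixed, the drift is confining with two bounded derivatives, and the noise is bounded with covariance bounded below.

Consider gradient-like drifts with a single fixed point, which is hyperbolic and attracts every trajectory. The worst-case expected time to approach that point is $\Theta(n^2)$ for $d=1$, $\exp(n^{2/3+o(1)})$ for $d=2$, $\exp(n^{1+o(1)})$ for $d=3$, and $\exp(\Theta(n))$ for $d\ge4$. The slow drifts depend on $n$, and their mean-field flows converge in polynomial time.

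If one non-hyperbolic saddle is allowed, a single gradient-like drift holds the process at that saddle for $\exp(n^\beta)$ steps for all large $n$, for any prescribed $d\ge2$ and $\beta<\min\{1,d/3\}$. The exponent $\min\{1,d/3\}$ is optimal.

## 1 Introduction

Agent-based models and stochastic gradient methods can often be written as

$$X(k+1)=X(k)+\frac1n\big(f(X(k))+U(k+1)\big),\tag{SP}$$

with a drift $f$ and an unbiased noise $U$. The usual way to predict their behavior is to discard the noise and study the mean-field approximation

$$\frac{d}{dt}x=f(x).\tag{ODE}$$

Schoenebeck and Yu [12] justified this over long horizons. The process leaves a hyperbolic saddle in $O(n\log n)$ steps. It reaches a neighborhood of an attracting fixed point in $O(n\log n)$ steps if the flow has finitely many fixed points, all hyperbolic, and is *gradient-like*, meaning that it has a strict Lyapunov function. They emphasize that the drift need not be a gradient. They also note that they have no closed-form condition on the step size [12, Remark 8.2].

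What, then, does a gradient-like mean field guarantee for a given $n$? Some loss is unavoidable, since the drift may be tiny on a large region. However, noise crosses such a region in $O(n^2)$ steps, and exponential waiting times are normally explained by a competing attractor. One might therefore expect a polynomial bound when no such attractor exists.

**Our results** This expectation is correct only in dimension one. We fix bounds on the noise and on the first two derivatives of the drift, and assume that the noise covariance is bounded below. The worst-case convergence time over confining gradient-like drifts with a single, hyperbolic, attracting fixed point is as follows (Theorem 4.1).

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\Omega(n^2)$ | $O(n^2)$ |
| $2$ | $\exp(n^{2/3-o(1)})$ | $\exp(O(n^{2/3}))$ |
| $3$ | $\exp(n^{1-o(1)})$ | $\exp(O(n))$ |
| $\ge4$ | $\exp(\Omega(n))$ | $\exp(O(n))$ |

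The drift in each lower bound depends on $n$, as it must by [12]. The same drift works for every noise obeying the fixed bounds, including uniform noise on a sphere.

The exponent comes from a count. A drift with bounded second derivatives can change by $w^2$ across each cell of width $w$. A drift of that size overcomes the noise in the cell when $nw^3\gg1$, so there are about $n^{d/3}$ usable cells. We fold a channel through a nearly maximal number of them and place a headwind everywhere except near its center line. The mean field settles onto the center line and passes through, while the noise keeps moving the process into the wind.

**Escaping saddle points:** If we allow one non-hyperbolic saddle, a single $C^2$ gradient-like drift, independent of $n$, comes arbitrarily close to these exponents for $d\geq2$ (Theorem 4.4). Thus the hyperbolicity assumption of [12] cannot be removed even at the price of an arbitrary polynomial.

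**Opinion formation:** The lower bounds for $d\ge2$ occur in binary opinion dynamics on $d$ communities, with smooth update rules that depend on $n$ (Corollary 7.1).

## 2 Related Work

**Mean-field approximation:** Benaïm and Weibull [1] compare (SP) and (ODE) over bounded time. Ellison, Fudenberg and Imhof [2] give Lyapunov conditions for fast convergence of evolutionary models. Freidlin–Wentzell theory [6] gives exponential exit times from attractors of a fixed drift. Its estimates do not resolve subexponential scales.

**Saddle points:** For gradient drifts, Jin et al. [9] and Fang, Lin and Zhang [3] prove explicit polynomial bounds for finding approximate second-order stationary points. Giacomin and Merle [7] obtain polynomial escape times from degenerate fixed points of one-dimensional diffusions.

**Noise-induced stabilization:** The closest mechanism is due to Parker, Kamenev and Meerson [11]. In their planar model, transverse fluctuations push the state backward, and a semiclassical calculation predicts stretched exponential lifetimes when the transverse noise is much stronger than the longitudinal noise. Our headwind uses this idea. Folding lets it work with isotropic noise and bounded derivatives.

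**Whitney arcs:** The folding is modeled on Whitney's function that is not constant on a connected set of critical points [13]. Mather [10] used related constructions in Lagrangian dynamics. Fathi, Figalli and Rifford [4] proved that chain recurrence agrees with recurrence at zero action for $C^2$ fields on compact surfaces, and in dimension three under further assumptions. Our planar upper bound is a quantitative result in that spirit. Its local length scale follows the decomposition of Fefferman and Phong [5].

## 3 Preliminaries

### 3.1 Processes and drifts

Fix $d$ and constants $\alpha,D>0$ with $\alpha d\le D^2$. Let $\mathcal F(k)$ denote the history at time $k$.

**Definition 3.1.** A process (SP), with real $n\ge1$, is *admissible* if for every $k$,
$$\mathbb E[U(k+1)\mid\mathcal F(k)]=0,\qquad \|U(k+1)\|\le D,\qquad \operatorname{Cov}[U(k+1)\mid\mathcal F(k)]\succeq\alpha I .$$

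This is the noise model of [12], except that we require the covariance bound everywhere rather than only near non-attracting fixed points.

**Definition 3.2.** For $S\ge1$, a drift $f\in C^2(\mathbb R^d,\mathbb R^d)$ is *$S$-regular* if $\|f(x)+x\|$, $\|\nabla f(x)\|$ and $\|\nabla^2f(x)\|$ are at most $S$ for all $x$. A drift is *gradient-like* if some $V\in C^1$ satisfies $\langle\nabla V,f\rangle<0$ wherever $f\neq0$.

For an $S$-regular drift, $\|X(k+1)\|\le(1-1/n)\|X(k)\|+(S+D)/n$. Hence the process never leaves the ball $E=\bar B(0,S+D)$, and neither does the flow $\varphi(x,t)$ of (ODE). We always start such processes in $E$, where $\|f\|\le2S+D$. If the drift is also gradient-like with finitely many fixed points, then every trajectory converges to a fixed point, by LaSalle's principle.

### 3.2 Notation

Points are written $(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$, and the line $\xi=0$ is the *axis*. We write $x_1,f_1,X_1$ for first coordinates and $e_1$ for the first basis vector. The hitting time of a set is $T_h(\cdot)$. The norm $\|\cdot\|_{C^2}$ is the largest supremum of the derivatives of orders $0,1,2$. Constants $c,C>0$ may change between lines, and never depend on $n$ or on the law of the noise.

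For a diffeomorphism $H$, the field $H_*g=(\nabla H\,g)\circ H^{-1}$ has as its trajectories the images under $H$ of those of $g$. If $V$ is a strict Lyapunov function for $g$, then $V\circ H^{-1}$ is one for $H_*g$.

**Lemma 3.3 (Barrier).** *Let $(u_k)$ be a real adapted sequence with $u_0\le-1$ and increments $\Delta_k=u_{k+1}-u_k$, and let $\lambda\ge1$. Suppose that $\lambda|\Delta_k|\le1$ always, and that $\mathbb E[\Delta_k+\lambda\Delta_k^2\mid\mathcal F(k)]\le0$ whenever $|u_k|\le1$. Then $\Pr[\max_{k\le t}u_k\ge1]\le te^{-\lambda}$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the sequence $e^{\lambda u_k}$ is a supermartingale while $|u_k|\le1$. If $u_{k-1}\le-1<u_k$, then $u_k\le0$. By optional stopping, the sequence then reaches $[1,\infty)$ before $(-\infty,-1]$ with probability at most $e^{-\lambda}$. Sum over $k\le t$. □

## 4 Main results

### 4.1 Worst-case convergence time

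Let $\mathcal G_d(S)$ be the set of $S$-regular gradient-like drifts that equal $-x$ on $B(0,1)$ and have no fixed point other than $0$. Each satisfies the hypotheses of [12, Theorem 5.1]. Define
$$\mathrm{ME}_d(n)=\sup\mathbb E\big[T_h(B(0,1/2))\big],$$
where the supremum is over $f\in\mathcal G_d(S)$ and admissible processes started in $E$.

**Theorem 4.1.** *There is $S_0=S_0(d)$ such that, for every fixed $S\ge S_0$,*

1. $\mathrm{ME}_1(n)=\Theta(n^2)$;
2. $\exp(n^{2/3-o(1)})\le\mathrm{ME}_2(n)\le\exp(O(n^{2/3}))$;
3. $\exp(n^{1-o(1)})\le\mathrm{ME}_3(n)\le\exp(O(n))$;
4. $\mathrm{ME}_d(n)=\exp(\Theta(n))$ *for $d\ge4$.*

Part 1 is proved in Section 6.3. Parts 2–4 follow immediately from the next two theorems.

**Theorem 4.2 (Lower bound).** *Let $d\ge2$, $S\ge S_0$, $0<\beta\le1$ and $\beta<d/3$. There are $c,C>0$ such that for every large $n$ some $C^\infty$ drift $f\in\mathcal G_d(S)$ has both of the following properties.*

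1. *Every trajectory of (ODE) from $E$ enters $B(0,1/2)$ by time $n^C$.*
2. *Every admissible process started in $E$ with $X_1(0)\le-6$ satisfies, for all $t$,*
$$\Pr\Big[\max_{k\le t}X_1(k)\ge-4\Big]\le t\exp(-cn^\beta).$$

**Theorem 4.3 (Upper bounds).** *Let $f$ be $S$-regular. Suppose that the trajectories from a dense subset of $E$ converge to points of a set $\Gamma$. Fix $r>0$, and let $T$ be the first time an admissible process is at distance less than $r$ from $\Gamma$. There are $C,n_0$, depending only on $d,\alpha,D,S,r$, such that for integers $n\ge n_0$:*

1. $\mathbb E[T]\le\exp(Cn)$;
2. *if $d=2$, then $\mathbb E[T]\le\exp(Cn^{2/3})$.*

*Moreover, $\mathbb E[T]\le\exp(o(n))$ for each fixed $f$, in every dimension.*

### 4.2 Escaping a degenerate saddle

**Theorem 4.4.** *Let $d\ge2$ and $0<\beta<\min\{1,d/3\}$. There is a gradient-like drift, $S$-regular for some $S$, with the following properties.*

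1. *Its fixed points are two hyperbolic attracting points $\pm3e_1$ and a non-hyperbolic point $0$. Trajectories in the hyperplane $x_1=0$ converge to $0$, and all others converge to $\pm3e_1$.*
2. *For each fixed $r>0$, every admissible process started at $0$ stays in $B(0,r)$ for $\exp(n^\beta)$ steps with probability $1-o(1)$.*

*If $d\ge4$ and $w(n)=o(n)$ is given, the drift can instead be chosen so that property 2 holds for $\exp(w(n))$ steps along an infinite sequence of $n$.*

Theorem 4.3 applies to every regular drift with property 1. So $\beta$ cannot exceed $\min\{1,d/3\}$, and the condition $w(n)=o(n)$ cannot be replaced by $w(n)=cn$.

## 5 Trapping the process

### 5.1 A trap with a narrow exit

Both lower bounds use the following construction, which is proved in Appendix A. The map $H$ folds the axis into a long channel, and $W$ is the headwind.

**Proposition 5.1.** *Let $d\ge2$, $0<\beta\le1$, $\beta<d/3$ and $B_f>0$. There are $c,C,N_0>0$ such that for all $r\in(0,1]$ and $N\ge N_0$ there exist a $C^\infty$ diffeomorphism $H$ of $\mathbb R^d$ and a $C^\infty$ function $b$ with these properties.*

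1. *$H$ is the identity outside a compact subset of $B(0,r)$. The derivatives of $H^{\pm1}$ of orders one to three are at most $(N/r)^C$.*
2. *$0\le b\le\min\{1,\|\xi\|^2\}$, and $b$ vanishes for $|s|\ge r$ and near the axis.*
3. *The field $W=H_*(-be_1)$ satisfies $\|W\|_{C^2}\le r$.*
4. *Let $n\ge N/r^4$, and let $X$ be admissible with $\|f(X(k))\|\le B_f$ for all $k$. Suppose that*
$$\|f-W\|\le n^{-d-1}\text{ on }B(0,r),\qquad |f_1-W_1|\le n^{-d-1}\text{ on }\{|x_1|\le r\}.\tag{1}$$
*If $X_1(0)\le-r$, then $\Pr[\max_{k\le t}X_1(k)\ge r]\le t\exp(-cN^\beta)$.*

Below, $\phi:\mathbb R\to[0,1]$ is a smooth even function that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

### 5.2 One trap

*Proof of Theorem 4.2.* Put
$$g_1(s,\xi)=-\phi(s+5)\,\big(s,\ \phi(\|\xi\|)\xi\big),\qquad f_0(z)=-z-g_1(z),$$
and $S_0=\|g_1\|_{C^2}+3$. The field $f_0$ vanishes on $B(-5e_1,1)$, and its first coordinate vanishes for $|s+5|\le1$.

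Take $H,b,W$ from Proposition 5.1 with $r=1$, $N=n$ and $B_f=2S+D$, translated to be centered at $-5e_1$. Define
$$g=f_0+\varepsilon g_1-be_1,\qquad f=H_*g=f_0+W+\varepsilon H_*g_1 .$$
By property 1, we can choose $\varepsilon=n^{-O(1)}$ so that the last term has $C^2$ norm at most $n^{-d-1}$. Then $f$ is $S_0$-regular, equals $-x$ on $B(0,1)$, and satisfies the translated form of (1). This gives part 2.

We have $g=(-a_1s-b,\,-a_2\xi)$ for functions $a_1,a_2\ge\varepsilon$, and $|s|\le6$ on the support of $b$. For $V=s^2+(12/\varepsilon)\|\xi\|^2$ it follows that
$$\langle\nabla V,g\rangle\le-2\varepsilon s^2+12\|\xi\|^2-24\|\xi\|^2\le-\varepsilon V .$$
Thus $f$ is gradient-like and $0$ is its only fixed point. Since $V\circ H^{-1}\le C/\varepsilon$ on $E$, every trajectory enters $B(0,1/2)$ by time $\varepsilon^{-1}\log(C/\varepsilon)$. □

### 5.3 Traps accumulating at a saddle

*Proof of Theorem 4.4.* We define all objects for $s\ge0$ and extend them by reflection in $s=0$. Let
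$$f_0=\big((1-\phi(s))(3-s),\ -(1-\phi(s)\phi(\|\xi\|))\,\xi\big),$$
and set $S=\|f_0+\mathrm{id}\|_{C^2}+4$ and $B_f=2S+D$.

*The traps.* Fix $\beta'\in(\beta,\min\{1,d/3\})$. For all large $m$, set
$$r_m=\frac1{4m^2},\qquad n_m=2^m,\qquad N_m=r_m^4n_m .$$
Take $H_m,b_m,W_m$ from Proposition 5.1 with parameters $\beta',r_m,N_m$, translated to the ball $B_m=B(e_1/m,r_m)$. The slabs $|s-1/m|\le r_m$ are disjoint, with gaps between them. Let $H$ be the homeomorphism that equals $H_m$ on each $B_m$ and is the identity elsewhere.

*The drift.* For positive numbers $\varepsilon_i$, put $\varepsilon(t)=\sum_{i\ge1}\varepsilon_i(1-\phi(2^it))$ and
$$g_\varepsilon(z)=\phi(s)\big(\varepsilon(s)(3-s),\ -\phi(\|\xi\|)\,\varepsilon(\|z\|)\,\xi\big).$$
Define $g=f_0+g_\varepsilon-\sum_mb_me_1$ and
$$f=f_0+g_\varepsilon+\sum_mW_m+\sum_m(H_{m*}g_\varepsilon-g_\varepsilon).\tag{2}$$
Then $f=H_*g$ away from the origin.

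The $i$th term of $\varepsilon$ vanishes on $[0,2^{-i}]$. It therefore affects $g_\varepsilon$ on $B_m$, or its first coordinate on the $m$th slab, for only finitely many $m$. So we can choose the $\varepsilon_i$ small enough that:

- the series for $g_\varepsilon$ converges in $C^2$, with norm at most $1$;
- the $m$th term of the last sum in (2) has $C^2$ norm at most $2^{-m}$;
- condition (1) holds at the $m$th trap for every $n\le2n_m$.

Since $\|W_m\|_{C^2}\le r_m$, the series (2) converges in $C^2$ and $f$ is $S$-regular. All the summands in these series vanish near $0$, so $\nabla f(0)=0$.

*The flow.* We have $g=(a_1(3-s)-\sum b_m,\,-a_2\xi)$, where $a_1>0$ for $s>0$ and $a_2>0$ for $z\ne0$. Thus the fixed points are $0$ and $\pm3e_1$, and $f(x)=\pm3e_1-x$ near the latter two.

Take $V=V_1(|s|)+V_2(\|\xi\|)$ with $V_1,V_2\in C^1$ and $V_1'(0)=V_2'(0)=0$. We require that $V_2'$ be positive and nondecreasing on $(0,\infty)$, and that $V_1'$ be negative on $(0,3)$ and positive on $(3,\infty)$. Put $D_m=\sup\|\nabla H_m^{-1}\|$. First choose $V_2$ with $V_2'\le1/(mD_m)$ on $[0,r_m]$ for every $m$. Then choose $V_1$ so that, on the $m$th slab,
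$$|V_1'|\le\frac1{mD_m},\qquad |V_1'|\,b_m\le\tfrac12V_2'(\|\xi\|)\,a_2\|\xi\| .$$
This is possible because $b_m$ is bounded and vanishes near the axis. Off the fixed points,
$$\langle\nabla V,g\rangle\le V_1'a_1(3-s)-\tfrac12V_2'a_2\|\xi\|<0 .$$
The gradient of $V\circ H^{-1}$ tends to zero at the origin, so this function is $C^1$ and $f$ is gradient-like. The hyperplane $x_1=0$ is invariant. In the gaps between slabs $f_1>0$, so no trajectory with $x_1>0$ can approach that hyperplane. This proves property 1.

*The process.* Assume $r\le1$, and let $n\in[n_m,2n_m]$. By Proposition 5.1, the process reaches $|x_1|\ge2/m$ within $t$ steps with probability at most $2t\exp(-cN_m^{\beta'})$. Stop it when this happens.

For large $m$, the region $\{|s|<2/m,\ r/4\le\|\xi\|\le r/2\}$ meets no ball $B_i$ or its mirror image. There $\|\xi\|^2$ has increments $O(1/n)$ and expected increment at most $-c/n$. Apply Lemma 3.3 to the affine function of $\|\xi\|^2$ that equals $-1$ at $\|\xi\|=r/4$ and $1$ at $\|\xi\|=r/2$, with $\lambda=c'n$. Altogether,
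$$\Pr[X\text{ leaves }B(0,r)\text{ by time }t]\le2t\exp(-cN_m^{\beta'})+te^{-c'n}.$$
Since $N_m\ge cn/\log^8n$, property 2 follows.

For the last assertion, take $\beta'=1$. Choose $n_m$ growing so quickly that $N_m\ge N_0$ and $cN_m\ge w(n_m)+m$, where $c$ is the constant of Proposition 5.1, and use $n=n_m$. □

## 6 Upper bounds on the convergence time

If the target is hit within $t$ steps with probability at least $p$ after every history, then $\mathbb E[T]\le t/p$. So it suffices to bound the probability of one successful attempt. We make the process follow a trajectory of (ODE). That trajectory may be arbitrarily long, so we first shorten it.

**Loop erasure.** Given points $x_0,\dots,x_{I+1}$ and nonempty sets $Q(x_i)$, put $i_0=0$. While $i_l\le I$, let $j$ be the largest index at most $I$ for which $Q(x_j)$ meets $Q(x_{i_l})$, and put $i_{l+1}=j+1$. The procedure ends with $i_L=I+1$. The sets $Q(x_{i_l})$ with $l<L$ are pairwise disjoint.

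The lemmas in this section assume that $f$ is $S$-regular and $n$ is large. Their constants depend only on $d,\alpha,D,S$, and their proofs are in Appendix B.

### 6.1 Arbitrary dimension

**Lemma 6.1 (Tracking).** *There are $\eta,p,C>0$ such that if $x\in E$ and $\|X(0)-x\|\le\eta/(2S)$, then for each $k$, with probability at least $p^k$,*
$$\|X(k)-\varphi(x,k/n)\|\le\max\{\|X(0)-x\|-\eta k/n,\ C/n\}.$$

*Proof of Theorem 4.3, except part 2.* Put $\delta=\eta/(4S)$. Choose $x_0\in E$ within $\delta$ of $X(0)$ whose trajectory converges to a point of $\Gamma$. Let $x_i=\varphi(x_0,i)$, and take $I$ with $x_{I+1}$ within $r/2$ of $\Gamma$.

Erase loops using $Q(x)=B(x,\delta/2)$. Disjointness gives $L\le C$. A process within $\delta$ of $x_{i_l}$ is within $2\delta$ of $x_{i_{l+1}-1}$. By Lemma 6.1, after $n$ more steps it is within $C/n$ of $x_{i_{l+1}}$ with probability at least $p^n$. The attempt succeeds with probability at least $p^{Ln}$, which proves part 1.

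Now fix $f$ and an arbitrarily small $\delta$. Choose a finite $\delta$-net of $E$ whose trajectories converge to points of $\Gamma$. By Lemma 6.1, the process comes within $C/n$ of one of these trajectories with probability at least $p^{\lceil\delta n/\eta\rceil}$. The finitely many trajectories are within $r/2$ of $\Gamma$ after a bounded time. Over a bounded time the process follows the flow with probability $1-o(1)$, by Doob's and Gronwall's inequalities. Hence $\limsup n^{-1}\log\mathbb E[T]\le C\delta$ for every small $\delta$. □

### 6.2 The plane

In the plane we use sets on which the noise and the variation of the drift have comparable effects. Put $\theta=10^{-5}/S$ and $\kappa=\theta/100$, and define
$$a(x)=n^{-1/3}+\|f(x)\|^{1/2}+\|\nabla f(x)\|,\qquad \delta(x)=\frac{\kappa}{\sqrt{n\,a(x)}},\qquad \tau(x)=\frac{\kappa}{a(x)},$$
$$Q(x)=\{\varphi(z,t):\ \|z-x\|\le\delta(x),\ |t|\le\tau(x)/8\}.$$

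**Lemma 6.2 (Packing).** *If $d=2$, any family of pairwise disjoint sets $Q(x)$ with $x\in E$ has at most $Cn^{2/3}$ members.*

**Lemma 6.3 (Steering).** *Let $x,x'\in E$ with $Q(x)\cap Q(x')\ne\emptyset$, and let $y=\varphi(x',\tau(x'))$. If $\|X(0)-x\|\le\delta(x)$, then with probability at least $c$ the process comes within $\delta(y)$ of $y$ in at most $n^{4/3}$ steps.*

*Proof of Theorem 4.3, part 2.* Choose $x_0\in E$ with $\|X(0)-x_0\|\le\delta(x_0)$ whose trajectory converges to a point of $\Gamma$. Put $x_{i+1}=\varphi(x_i,\tau(x_i))$. Since $\tau$ is bounded below on $E$, some $x_{I+1}$ is within $r/2$ of $\Gamma$.

After loop erasure, Lemma 6.2 gives $L\le Cn^{2/3}$. Apply Lemma 6.3 successively with $x=x_{i_l}$ and $x'=x_{i_{l+1}-1}$. With probability at least $c^L$, the process comes within $\delta(x_{I+1})\le n^{-1/3}<r/2$ of $x_{I+1}$ in at most $Ln^{4/3}$ steps. □

### 6.3 The line

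*Proof of Theorem 4.1, part 1.* Every drift in $\mathcal G_1(S)$ points toward $0$. Suppose $X(0)>0$. For large $n$ the process cannot jump over the target. Until it hits the target, the bounded quantity $(S+D-X)^2$ has expected increment at least $\alpha/n^2$. Optional stopping gives the upper bound.

For the lower bound, take $f=f_0+g_1/n$ with $f_0,g_1$ as in Section 5.2, and start at $-5$. On $[-6,-4]$ we have $|f|\le6/n$, so $(X+5)^2$ has expected increment at most $C/n^2$. Leaving this interval therefore takes $\Omega(n^2)$ steps in expectation. □

## 7 Application: Opinion formation in communities

Divide $n$ agents into $d$ equal communities, and let $x\in[0,1]^d$ record the fraction of red agents in each. In every round a uniformly random agent updates. If it belongs to community $i$, it becomes red with probability $\pi_i(x)$ and blue otherwise. The mean field is $\dot x=\pi(x)-x$.

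**Corollary 7.1.** *Let $d\ge2$, $0<\beta\le1$ and $\beta<d/3$. There are $c,C,\epsilon>0$ such that for every large $n$ divisible by $d$ there is a smooth rule $\pi:[0,1]^d\to[1/4,3/4]^d$ with $\|\pi\|_{C^2}\le C$ and the following properties. The mean field is gradient-like, and every trajectory converges to the hyperbolic fixed point $(1/2,\dots,1/2)$. Yet from the all-blue state, with probability $1-o(1)$, the red fraction in community $1$ stays below $1/2-\epsilon$ for $\exp(cn^\beta)$ rounds.*

*Proof.* Take $f$ from Theorem 4.2 with $S=S_0$, $\alpha=1$ and $D=8Sd$. Put $y=4S(x-\frac12\mathbf 1)$ and $\pi(x)=\frac12\mathbf 1+(y+f(y))/(4S)$. Regularity gives the bounds on $\pi$.

The increment of $y$ is $4SdY/n$, where $Y\in\{0,\pm e_1,\dots,\pm e_d\}$, and its mean is $f(y)/n$. We have $\Pr[Y=0]\ge1/4$ and $\Pr[Y\in\{\pm e_i\}]\ge1/(4d)$. For a unit vector $v$, Cauchy–Schwarz gives
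$$\operatorname{Var}\langle v,Y\rangle\ge\Pr[Y=0]\,\mathbb E\langle v,Y\rangle^2\ge\frac1{16d}.$$
So $y$ is an admissible process. It starts at $-2S\mathbf 1\in E$, and Theorem 4.2 gives the claim with $\epsilon=1/S$. □

## 8 Discussion

For non-gradient drifts, a closed-form version of [12, Theorem 5.1] needs quantitative information about the global flow, such as the conditioning of a Lyapunov function. Already in the plane, the smoothness constants, the noise bounds and the behavior near the fixed points do not yield a polynomial bound.

**Remark 8.1.** The results leave three questions open.

1. We have not removed the $o(1)$ terms for $d=2,3$. In particular, we do not know whether $\mathrm{ME}_3(n)=\exp(\Theta(n))$.
2. Our constructions control two derivatives, which matches the smoothness assumed in [12]. Bounds on further derivatives may lower the exponents.
3. We prove no such lower bounds for drifts that are exact gradients, or for the majority-like rules studied in [12].

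## A Proof of Proposition 5.1

Let $K=100^d$. For an integer $M$, put
$$\ell=4M^d,\qquad A=K^{21}M^3,\qquad \Pi(s,\xi)=(s/\ell,\ \xi/2),\qquad Z=\mathbb R\times[-1,1]^{d-1}.$$
Since $3\beta<d$, we can fix $M\ge K^5$ with
$$A^\beta\le\ell/K^8.\tag{3}$$
Constants below may depend on $d,\alpha,D,B_f,M$, but not on the number $J$ of folds.

### A.1 One fold

**Lemma A.1.** *There is a smooth embedding $\Psi:Z\to\operatorname{int}Z$ with*
$$\Psi(z+\ell e_1)=\Psi(z)+e_1,\qquad\|\nabla\Psi\|\le K/M,\qquad\|(\nabla\Psi)^{-1}\|\le KM .$$
*There is also a smooth vector field $(v_t)_{t\in[0,1]}$, which is $1$-periodic in $s$ and vanishes for $\|\xi\|_\infty\ge4/5$, whose time-one map sends $\Pi z$ to $\Psi(z)$ for all $z\in Z$.*

*Proof.* *A planar fold.* Let $\gamma$ be the zero set of
$$q(s,\xi)=\frac{\sinh\xi}{\sinh M}-\cos2\pi s .$$
It is the graph of a smooth $1$-periodic function that oscillates once per period between $-M$ and $M$. Its length per period lies in $[4M,4M+1]$. Parametrize it from left to right with constant speed so that $\gamma(s+M)=\gamma(s)+e_1$. The speed lies in $[4,5]$.

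We have $\|\nabla q\|\ge1$ on $\gamma$, and $\|\nabla^2q\|\le40$ for $|\xi|\le M$. So the curvature is at most $40$. By Taylor's theorem, the upward unit normal $\nu$ at a point $x\in\gamma$ satisfies
$$|\langle\nu,x'-x\rangle|\le20\|x'-x\|^2\quad\text{for all }x'\in\gamma.\tag{4}$$

Define $F(s,\xi)=\gamma(s)+\xi\nu(s)/100$ for $|\xi|\le1$. The columns of $\nabla F$ are orthogonal, with lengths in $[1/100,7]$. The map is injective: if the normal segments at $x$ and $x'$ meet, taking the inner product with $x'-x$ and using (4) twice gives $\|x'-x\|^2\le0.4\|x'-x\|^2$. Thus $F$ is an orientation-preserving embedding, and
$$F(s+M,\xi)=F(s,\xi)+e_1.\tag{5}$$

*Unfolding.* We join $F$ to $F^0(s,\xi)=(s/M,2M\xi)$ through embeddings satisfying (5), by the standard argument for tubular neighborhoods [8].

1. Apply vertical shears that flatten the graph $\gamma$. This yields an embedding $(F',F'')$ with $F''(s,0)=0$.
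2. Deform it by $(F'(s,t\xi),\,F''(s,t\xi)/t)$ as $t$ decreases to $0$. This family is smooth up to $t=0$, where it has the form $(k_1(s),k_2(s)\xi)$ with $dk_1/ds>0$ and $k_2>0$.
3. Maps of that form are a convex set containing $F^0$, so interpolate linearly.

Reparametrize time to make the concatenation smooth. Then compose the second coordinate with a diffeomorphism $\mathbb R\to(-3M,3M)$ that fixes $[-2M,2M]$ pointwise. We obtain a smooth family $F^t$ from $F^0$ to $F^1=F$, with second coordinate in $(-3M,3M)$.

*Higher dimensions.* Let $F_i^t$ act by $F^t$ on the coordinates $(s,\xi_i)$, and set
$$\Psi_t=\frac1{4M}\,F^t_{d-1}\circ\cdots\circ F^t_1,\qquad\Psi=\Psi_1 .$$
Then $\Psi_0=\Pi$, and the bounds on $\nabla\Psi$ follow from those on $\nabla F$. Each $\Psi_t$ embeds $Z$ in $\{\|\xi\|_\infty\le3/4\}$ and satisfies $\Psi_t(z+\ell e_1)=\Psi_t(z)+e_1$. Define $v_t(\Psi_t(z))=\partial_t\Psi_t(z)$, and extend it by a partition of unity to a periodic field with the required support. □

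### A.2 Repeated folds

Let $v_*=\sup\|v_t\|$, and define the nested open boxes
$$Z_j=\{|s|<L_j,\ \|\xi\|_\infty<2^{-j}\},\qquad L_j=2+2(v_*+2)\ell^{-j}.$$
Note that $\ell^j(L_j-L_{j+1})\ge v_*+2$. Fix $R>2$ with $\overline{Z_0}\subset B(0,R)$.

Multiply $v_t$ by a cutoff of fixed profile that equals $1$ for $|s|\le\ell^jL_{j+1}+v_*$ and vanishes one unit further out. Let $\Theta_j$ be the resulting time-one map. It equals $\Psi\Pi^{-1}$ on $\Pi^{-j}Z_{j+1}$ and is the identity outside a compact subset of $\Pi^{-j}Z_j$. The first three derivatives of $\Theta_j^{\pm1}$ are bounded uniformly in $j$. Put
$$h_j=\Pi^j\Theta_j\Pi^{-j},\qquad H=h_0\circ h_1\circ\cdots\circ h_{J-1}.$$

The *depth* of $z$, and of $x=H(z)$, is the largest $j\le J$ with $z\in Z_j$. It is $0$ if there is no such $j$. Write $\Phi_j=H\circ\Pi^j$ and $G_j=\Phi_j^{-1}$.

**Lemma A.2.** *If $x$ has depth $j$, then for $m=1,2,3$,*
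$$\|\nabla^m\Phi_j(G_j(x))\|\le C(K/M)^j,\qquad\|\nabla^mG_j(x)\|\le C(KM)^{mj}.$$

*Proof.* The map $h_i$ preserves $Z_i$, is the identity outside a compact subset of it, and equals $\Pi^i\Psi\Pi^{-i-1}$ on $Z_{i+1}$. Near a point $z$ of depth $j$, the maps $h_i$ with $i>j$ are the identity, and the remaining composition telescopes. Thus $\Phi_j=\Psi^j\circ\Theta_j$ near $G_j(x)$, where we read $\Theta_J$ as the identity.

It remains to bound the derivatives of $\Psi^{\pm j}$. Those of $\Psi^{\pm1}$ are bounded by periodicity. Let $p=K/M\le1/2$ for $\Psi$, and $p=KM$ for $\Psi^{-1}$. Let $d_j^{(m)}$ be the supremum of the $m$th derivative of the $j$th iterate. The chain rule gives
$$d_j^{(1)}\le p^j,\qquad d_{j+1}^{(2)}\le p\,d_j^{(2)}+Cp^{2j},\qquad d_{j+1}^{(3)}\le p\,d_j^{(3)}+Cp^jd_j^{(2)}+Cp^{3j}.$$
Summing geometric series yields $d_j^{(m)}\le Cp^j$ in the first case and $d_j^{(m)}\le Cp^{mj}$ in the second. □

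### A.3 The wind and the barrier

Fix smooth functions with the following properties:

- $\psi:\mathbb R\to[0,1]$ equals $1$ for $|s|\le3/2$ and $0$ for $|s|\ge2$;
- $\zeta:\mathbb R^{d-1}\to[0,1]$ equals $0$ for $\|\xi\|\le1/4$ and $1$ for $\|\xi\|\ge1/2$;
- $\chi:\mathbb R^{d-1}\to[-1,0]$ equals $-\|\xi\|^2$ for $\|\xi\|\le1/2$ and $0$ for $\|\xi\|\ge1$.

Put $\omega=1/(\ell K^3M)$ and $\rho=c_0K^{-4J}$, where $c_0\le1/4$ is chosen below. For a small constant $c_b$, define
$$b(s,\xi)=c_b\,\psi(s)\Big[\sum_{i=0}^{J-1}\omega^i\zeta(2^i\xi)+\omega^J\rho^2\zeta(2^J\xi/\rho)\Big].$$
Since $\zeta(\xi)\le16\|\xi\|^2$ and $\omega\le1/8$, we have $b\le\min\{1,\|\xi\|^2\}$ for small $c_b$.

*Smoothness of the wind.* Near a point of depth $j$, the terms with $i<j-C$ vanish. After composition with $\Pi^j$, the term with index $i\le J$ has $C^2$ norm at most $C\omega^i\max\{1,4^{i-j}\}$. So the derivatives of $b\circ\Pi^j$ of orders zero to two are at most $Cc_b\omega^j$ there. Now
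$$W=H_*(-be_1)=-\big[\ell^j\,(b\circ\Pi^j)\,\partial_1\Phi_j\big]\circ G_j .$$
By Lemma A.2, the derivatives of $W$ of orders zero to two are at most
$$Cc_b(\ell\omega)^j(K/M)^j(KM)^{2j}=Cc_b .$$
Fix $c_b$ so that $\|W\|_{C^2}\le1$. This choice does not depend on $c_0$ or $J$.

*The barrier.* Define $u$ by
$$u(H(s,\xi))=s+\psi(s)\,\ell^{-J}\rho\,\chi(2^J\xi/\rho).$$
The second term is at most $1/4$ in absolute value and is supported in $Z_J$. Outside $\overline{Z_0}$ we have $u(x)=x_1$.

Consider a point $x=H(s,\xi)$ of depth $j$ with $|u(x)|\le1$. Then $|s|\le5/4$, so
$$\langle\nabla u,W\rangle(x)=-b(s,\xi).\tag{6}$$
Say that $x$ is in the *core* if $\|2^J\xi\|<\rho/2$. Outside the core, the factor $\zeta$ in the $j$th term of $b$ equals $1$. Hence
$$b(s,\xi)\ge c_bc_0^2\,\ell^{-j}(K^{11}M)^{-j}.\tag{7}$$

In the core we use concavity instead. There $j=J$, and writing $G_J=(G^s,G^\xi)$,
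$$u=\ell^{-J}\big(G^s-\|G^\xi\|^2/\rho\big),\qquad\|G^\xi\|<\rho/2 .$$
Let $Y=f(x)+U$ be the next increment multiplied by $n$, so $\|Y\|\le B_f+D$. By the first bound in Lemma A.2, every row of $\nabla G_J$ has norm at least $c(M/K)^J$. The covariance assumption gives $\mathbb E\|\nabla G^\xi\,Y\|^2\ge c(M/K)^{2J}$. Therefore
$$\ell^J\,\mathbb E\big[Y^\top\nabla^2u(x)Y\big]\le-\frac c\rho(M/K)^{2J}+C(KM)^{2J}=\Big(C-\frac c{c_0}\Big)(KM)^{2J},$$
with $c,C$ independent of $c_0$. Fix $c_0$ so small that
$$\ell^J\,\mathbb E\big[Y^\top\nabla^2u(x)Y\big]\le-2(KM)^{2J}.\tag{8}$$

Finally, put $P=K^5M\le\ell$. The $m$th derivative of $\rho\chi(\cdot/\rho)$ is $O(\rho^{1-m})$. So Lemma A.2 gives, at every point of depth $j$,
$$\|\nabla^mu\|\le C\ell^{-j}P^{mj}\qquad(m=1,2,3).\tag{9}$$
In particular, $u$ is $C$-Lipschitz on $\mathbb R^d$.

### A.4 One step of the process

Given a large $N$, let $J$ be the largest integer with $C_1A^J\le N$, and put $\lambda=c_1N^\beta$. We will choose $C_1$ large and then $c_1$ small. By (3),
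$$\lambda\le c_1N,\qquad\lambda\le c_1C_1A\,(\ell/K^8)^J.\tag{10}$$

Let $0<\mu\le1$ and $n\mu\ge N$. Consider an admissible process whose drift is bounded by $B_f$ along the process and satisfies (1) with $R$ and $\mu W$ in place of $r$ and $W$. We verify the hypotheses of Lemma 3.3 for $u_k=u(X(k))$. Since $u$ is Lipschitz, $\lambda|\Delta_k|\le Cc_1\le1$.

Suppose $x=X(k)$ has depth $j$ and $|u(x)|\le1$. By Lemma A.2, the $s$-component of $H^{-1}$ is $C$-Lipschitz, and its $\xi$-component is $C2^{-J}(KM)^J$-Lipschitz. A step has length $O(1/n)$, and $n\ge C_1A^J$. So along the step $|s|$ stays below $2$ and $\xi$ changes by less than $2^{-J}$. The depth thus changes by at most one, and (9) holds along the whole step with a larger constant.

The error allowed in (1) changes $\langle\nabla u,f\rangle$ by $O(n^{-d-1})$. Its contribution to $n^2\ell^j\mathbb E\Delta_k$ is $O(1)$, because $\ell^J\le n^d$. All expectations below are conditional on $\mathcal F(k)$.

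*Outside the core.* Taylor's theorem with (6), (7) and (9) gives
$$n^2\ell^j\,\mathbb E[\Delta_k+\lambda\Delta_k^2]\le-cN(K^{11}M)^{-j}+CP^{2j}(1+\lambda\ell^{-j}).$$
After multiplication by $(K^{11}M)^j$, the right side becomes
$$-cN+CA^j+C\lambda(A/\ell)^j .$$
Here $A^j\le N/C_1$. By (10), $\lambda(A/\ell)^j\le\lambda\max\{1,(A/\ell)^J\}\le c_1AN$. So the expression is negative for large $C_1$ and small $c_1$.

*In the core.* The wind contributes a nonpositive term by (6). Expanding to third order and using (8) and (9),
$$n^2\ell^J\,\mathbb E[\Delta_k+\lambda\Delta_k^2]\le-(KM)^{2J}+C+CP^{3J}/n+C\lambda\ell^{-J}P^{2J}.$$
We have $P^{3J}\le A^J\le n$. By (10), the last term is at most $Cc_1C_1A(KM)^{2J}$. So this expression is also negative for small $c_1$ and large $N$.

Lemma 3.3 now shows that the process crosses from $x_1\le-R$ to $x_1\ge R$ within $t$ steps with probability at most $t\exp(-c_1N^\beta)$.

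### A.5 Rescaling

Given $r$ and $N$ as in the proposition, carry out the construction with $N/R^4$ in place of $N$. Put $\theta=r/R$ and $\mu=\theta^3$. Replace $H$, $b$ and $W$ by
$$\theta H(\cdot/\theta),\qquad\mu b(\cdot/\theta),\qquad\mu W(\cdot/\theta).$$
Properties 2 and 3 follow from Section A.3. Property 1 follows from Lemma A.2 and $J=O(\log N)$.

The process $X/\theta$ is admissible with step size $1/(n\theta)$ and drift $f(\theta\,\cdot)$. Since $n\theta\mu\ge N/R^4$ and $n^{-d-1}\le(n\theta)^{-d-1}$, Section A.4 applies to it and gives property 4. □

## B Proofs for Section 6

*Proof of Lemma 6.1.* For a unit vector $v$, the variable $Y=\langle v,U\rangle$ has conditional mean zero and $\mathbb E|Y|\ge\alpha/D$. Hence $\mathbb EY_+\ge\alpha/(2D)$. With $\eta=\alpha/(8D)$ and $p=\alpha/(4D^2)$, this gives $\Pr[Y\ge2\eta]\ge p$.

Let $z_k=X(k)-\varphi(x,k/n)$. Then $z_{k+1}=z_k+(U(k+1)+w_k)/n$, where $\|w_k\|\le S\|z_k\|+C/n$. At each step, the event $\langle U(k+1),z_k\rangle\le-2\eta\|z_k\|$ has conditional probability at least $p$. On this event, if $\|z_k\|\le\eta/(2S)$, then
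$$\|z_{k+1}\|^2\le\|z_k\|^2-\frac{5\eta}{2n}\|z_k\|+\frac C{n^2}.$$
So $\|z_{k+1}\|\le\|z_k\|-\eta/n$ unless $\|z_k\|=O(1/n)$, in which case $\|z_{k+1}\|=O(1/n)$. The lemma follows by induction. □

**Local estimates.** Fix $x$, and write $a,\delta,\tau$ for their values at $x$. Note that $\delta\le\kappa a$. For $y$ in the ball $B_x=B(x,\theta a)$, regularity gives
$$\|\nabla f(y)-\nabla f(x)\|\le10^{-5}a,\qquad\|f(y)-f(x)\|\le2\theta a^2 .$$
Consequently,
$$|a(y)-a|\le a/100,\qquad\|f(y)\|\le2a^2,\qquad\|\nabla f(y)\|\le2a.\tag{11}$$
A trajectory started in $B(x,\theta a/2)$ moves at most $4\kappa a$ over times $|t|\le2\tau$, so it stays in $B_x$. By Gronwall's inequality, over these times the distance between two such trajectories grows by a factor of at most $5/4$. Likewise, the velocity of each changes by at most a quarter of its initial norm.

*Proof of Lemma 6.2.* Define
$$m(x)=\delta(x)\big(\delta(x)+\|f(x)\|\tau(x)\big).$$
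The set $Q(x)$ contains the $\delta/2$-neighborhood of the arc $\{\varphi(x,t):|t|\le\tau/8\}$. The projection of this arc onto the direction of $f(x)$ has length at least $\|f(x)\|\tau/8$. Thus $Q(x)$ has area at least $c\,m(x)$.

On $Q(x)$ we have $\|f\|\le2(\|f(x)\|+2a\delta)$, so $m\le Cm(x)$ there. Therefore $\int_{Q(x)}1/m\ge c$. All the sets $Q(x)$ with $x\in E$ lie in a ball $E'$ of radius $C$, so it suffices to prove
$$\int_{E'}\frac1m\le Cn^{2/3}.\tag{12}$$

Bound $m$ below by its first summand, and also by the weighted geometric mean of its two summands with weights $1/3$ and $2/3$. This gives
$$\frac1{m(y)}\le Cn^{2/3}\min\Big\{n^{1/3}a(y),\ \Big(\frac{a(y)^2}{\|f(y)\|}\Big)^{2/3}\Big\}.\tag{13}$$
We claim that $\int_{B_x}1/m\le Cn^{2/3}a^2$. One of the three summands defining $a=a(x)$ is at least $a/3$.

- If $n^{-1/3}\ge a/3$, use the first bound in (13).
- If $\|f(x)\|^{1/2}\ge a/3$, then $\|f\|\ge ca^2$ on $B_x$. Use the second bound.
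- If $\|\nabla f(x)\|\ge a/3$, there are unit vectors $v,w$ with $\langle w,\nabla f\,v\rangle\ge a/4$ throughout $B_x$. Parametrize a chord parallel to $v$ by arclength $t$. Along it, $\|f\|\ge a|t-t_0|/4$ for some $t_0$. The integral of $(a/|t-t_0|)^{2/3}$ over the chord is at most $Ca$. Use the second bound and integrate over the chords.

By Vitali's covering lemma, $E'$ is covered by balls $B_{x_i}$, with $x_i\in E'$, whose concentric fifths are disjoint. Then $\sum_ia(x_i)^2\le C$, and (12) follows. □

*Proof of Lemma 6.3.* Write a common point of $Q(x)$ and $Q(x')$ as $\varphi(z,t)=\varphi(z',t')$, as in the definition of these sets. By (11), the ratio $a(x')/a(x)$ lies in $[0.98,1.03]$, and $\delta(y)\ge\delta/2$. Put $t_*=t-t'+\tau(x')$, which lies in $[\tau/2,3\tau/2]$. Since $\varphi(z',\tau(x'))=\varphi(z,t_*)$,
$$\|y-\varphi(x,t_*)\|\le\tfrac54\big(\delta(x')+\delta\big)\le3\delta .$$

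Let $k_*=\lceil nt_*\rceil\le n^{4/3}$, and define a reference path from $X(0)$ to $y$:
$$\bar x_k=\varphi(x,k/n)+\Big(1-\frac k{k_*}\Big)(X(0)-x)+\frac k{k_*}\big(y-\varphi(x,k_*/n)\big).$$
Put $z_k=2(X(k)-\bar x_k)/\delta$ and $\sigma=2/(n\delta)$. Then $\sigma^2=4a/(\kappa^2n)$. Hence $\sigma\to0$ uniformly and $k_*\sigma^2\le C$.

While $\|z_k\|<1$, the process is within $5\delta$ of $\varphi(x,k/n)$. The difference of the drifts, the discretization error of the flow, and the change in the interpolation terms each contribute $O(a\delta/n)$ to one step of $X(k)-\bar x_k$. Therefore
$$z_{k+1}=z_k+\sigma U(k+1)+O(\sigma^2).$$

Let $h(z)=(1-\|z\|^2)_+^4$, which has bounded third derivatives, and write $w=1-\|z_k\|^2$. For $\|z_k\|<1$, Taylor's theorem and the covariance bound give
$$\mathbb E[h(z_{k+1})\mid\mathcal F(k)]-h(z_k)\ge\sigma^2\big(24\alpha w^2\|z_k\|^2-Cw^3\big)-C\sigma^3 .$$
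The bracket is nonnegative when $w$ is below a small constant, and is at least $-Cw^4$ otherwise. So the right side is at least $-C\sigma^2h(z_k)-C\sigma^3$.

Let $p_k=\mathbb E\big[h(z_k)\mathbf 1\{\|z_i\|<1\text{ for all }i\le k\}\big]$. Since $h$ vanishes outside the unit ball, $p_{k+1}\ge(1-C\sigma^2)p_k-C\sigma^3$. As $p_0=1$,
$$p_{k_*}\ge(1-C\sigma^2)^{k_*}-Ck_*\sigma^3\ge c$$
for large $n$. Thus $\|X(k_*)-y\|<\delta/2\le\delta(y)$ with probability at least $c$. □
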